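# Rotations and their profiles in a random instance of the stable marriage problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-maximal and generous stable matchings are found from a minimum cut in a network whose vertices are the rotations of the instance and whose capacities encode their profiles. We determine the size of this network when $n$ men and $n$ women have complete, independent, uniformly random preference lists. With high probability there are $\sqrt{\pi n}\,(\ln n-2\ln\ln n+o(1))$ rotations. Their number fluctuates on the scale $\sqrt n/\ln n$, and the limit law is minus the sum of two independent Gumbel variables. Rotation lengths, divided by $\sqrt n$, are asymptotically half-normal. With high probability the rotation profiles have $(2+o(1))\,n\ln n$ non-zero entries in total. Under the bit counts of Cooper and Manlove, exponential capacities then need $(1+o(1))\sqrt{\pi n}/4$ times as much space as compressed vector-based capacities.

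## 1 Introduction

### 1.1 Background

An instance of the Stable Marriage problem (SM) has $n$ men and $n$ women, each with a strict ranking of the other side. Gale and Shapley [7] showed that a stable matching always exists. There may be exponentially many, but Irving and Leather [10] showed that they are all described by a poset of $O(n^2)$ *rotations*, which are cyclic exchanges of partners.

Irving et al. [11] optimise over stable matchings by finding a minimum cut in a network built on this poset. For the rank-maximal and generous criteria, the capacity attached to a rotation encodes its *profile*: the change it causes in the number of agents with a first-choice partner, a second-choice partner, and so on. Irving et al. encode a profile as one integer that is exponential in $n$. Cooper and Manlove [2] keep it as a vector and store only its non-zero entries.

### 1.2 Motivation

The evidence in [2] for the vector-based approach on random instances is experimental. It saves a factor of about 10 in space at $n=1000$, and fitted curves suggest about 100 at $n=100{,}000$. We ask how this saving actually grows.

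The answer depends on the number of rotations in a random instance, on their lengths, and on the amount of cancellation in their profiles. The first of these has wider interest. It is the length of every maximal chain in the lattice of stable matchings, and the number of vertices handled by every rotation-based algorithm. It is tabulated in [2], but we know of no asymptotic formula for it.

### 1.3 Contribution

Throughout, preference lists are complete, independent and uniformly random. Let $\mathcal R$ be the set of rotations. Let $Q$ and $Q'$ be the numbers of proposals in the man-oriented and woman-oriented Gale–Shapley algorithms. We prove in Theorem 5.3 that, except with superpolynomially small probability,
$$|\mathcal R|=\sqrt{\pi n}\,\ln\frac{n^3}{QQ'}+O(n^{0.47}).$$
Thus the two Gale–Shapley running times nearly determine the number of rotations. The same theorem shows that the proportion of rotations of length at most $x\sqrt n$ tends to $\operatorname{erf}(x)=\frac2{\sqrt\pi}\int_0^xe^{-u^2}du$. Theorem 5.5 gives the mean of $|\mathcal R|$ and its limit law, which is not Gaussian.

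We then show that a typical rotation of length $k$ has about $2k$ non-zero profile entries, out of a possible $4k$. Theorem 6.3 concludes that, with high probability, the saving in the space for capacities measured in [2] is a factor of $(1+o(1))\sqrt{\pi n}/4$.

### 1.4 Structure of the paper

Section 2 contains definitions and tools. Section 3 describes a random process that finds rotations, and Section 4 counts those that it finds. Section 5 obtains the total by running the process from both ends of the lattice. Section 6 deals with profiles and space. We compare our formulae with published experiments in Section 7 and conclude in Section 8.

### 1.5 Related work

Wilson [20] and Knuth [12] related the Gale–Shapley algorithm to coupon collecting by allowing repeated proposals. Knuth et al. [13] continued such a process beyond the man-optimal matching to count the stable partners of one woman. Pittel [16] showed that the expected number of stable matchings is asymptotic to $e^{-1}n\ln n$.

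The closest earlier work is by Pittel [17]. He showed that an agent has about $\ln n$ stable partners, and that in every stable matching the men's and women's rank sums have product close to $n^3$. He also showed that there are likely to be at least $(n/\ln n)^{1/2}$ stable matchings, which, as we recall the argument, he did by bounding the lengths of rotations. We therefore claim no novelty for the scale $\sqrt n$, or for the leading term $n\ln n$ of the total length. Our Lemma 5.1 is a variant of his product law.

Ndiaye et al. [15] showed that on average $\frac12\ln n+O(\ln\ln n)$ rotations are exposed in an extreme stable matching. Kupfer [14] combined a continued proposal process with the product law to study manipulation. Ashlagi et al. [1] and Pittel [18] used rejection chains and rotations in unbalanced markets, where few agents have more than one stable partner.

The stack in our process resembles loop-erased random walk on a complete graph, whose length converges to the Rayleigh process [5, 19]. This analogy guided Section 4, where we use the standard device of solving the Poisson equation for the limiting generator.

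## 2 Preliminary definitions and results

### 2.1 Rotations and profiles

We write $M(a)$ for the partner of agent $a$ in a matching $M$, and $\operatorname{rank}(a,b)$ for the position of $b$ in $a$'s list. A matching is *stable* if no man and woman prefer each other to their partners. Let $M_0$ and $M_z$ be the man-optimal and woman-optimal stable matchings. Then $Q$ is the sum of the men's ranks in $M_0$, and $Q'$ is the sum of the women's ranks in $M_z$.

For a stable matching $M$, let $s_M(m)$ be the first woman on $m$'s list who prefers $m$ to her partner. A sequence $\rho=(m_1,w_1),\dots,(m_k,w_k)$ of distinct pairs of $M$ is a *rotation exposed in $M$* if $s_M(m_i)=w_{i+1}$ for all $i$, with indices modulo $k$. Its *length* is $|\rho|=k$. *Eliminating* $\rho$ removes the pairs $(m_i,w_i)$, creates the pairs $(m_i,w_{i+1})$, and gives another stable matching.

Entry $i$ of the *profile* $p(\rho)$ is the resulting change in the number of agents who have their $i$th choice. Let $\nu(\rho)$ be the number of non-zero entries of $p(\rho)$. Clearly $\nu(\rho)\le4|\rho|$.

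We use the following facts [9, 10].

- **(R1)** The stable matchings correspond one-to-one with the closed subsets of the rotation poset. Any sequence of eliminations from $M_0$ to $M$ uses exactly the closed subset of $M$.
- **(R2)** The rotations containing a given agent form a chain. Along it a woman's partners improve and a man's get worse. Each pair is created by at most one rotation and removed by at most one.
- **(R3)** Exchanging the roles of men and women reverses each rotation and reverses the poset. Lengths are preserved and profiles are negated.

### 2.2 Random instances

Let $X_{mw}$ and $Y_{mw}$ be independent uniform *scores* in $[0,1]$. Man $m$ ranks the women by increasing $X_{mw}$, and woman $w$ ranks the men by increasing $Y_{mw}$.

Put $L=\ln^2n$. The notation $\tilde O$ hides a fixed power of $\ln n$. An event holds *with high probability* (w.h.p.) if its probability tends to 1. Following [13], it holds *quite surely* (q.s.) if its probability is $1-O(n^{-c})$ for every $c$. Our q.s. bounds are uniform, so we may combine polynomially many of them.

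Given $Y_{mw}$, the variable $\operatorname{rank}(w,m)-1$ is binomial. By Bernstein's inequality, q.s. all pairs satisfy
$$|\operatorname{rank}(w,m)-nY_{mw}|\le L\sqrt{1+nY_{mw}}.\tag{1}$$

### 2.3 A concentration inequality

Consider a process with polynomially many steps, and let $\mathbb E_t$ denote expectation given the history before step $t$.

**Proposition 2.1.** *Let $Z_t$ be determined by the end of step $t$. Suppose that $|Z_t|\le\beta_t$, where $\beta_t$ is determined before step $t$, and that q.s. every $\beta_t$ is at most a deterministic number $\beta$. Then q.s., for every interval $J$ of steps,*
$$\Big|\sum_{t\in J}(Z_t-\mathbb E_tZ_t)\Big|\le L\Big(\beta+\Big(\sum_{t\in J}\mathbb E_tZ_t^2\Big)^{1/2}\Big).$$
*If $Z_t\ge0$, then each of $\sum_JZ_t$ and $\sum_J\mathbb E_tZ_t$ is at most twice the other plus $O(L^2\beta)$.*

*Proof.* Replace $Z_t$ by 0 whenever $\beta_t>\beta$. Freedman's inequality [6] says that the left side is at least $a$, while $\sum_J\mathbb E_tZ_t^2\le v$, with probability at most $2\exp(-a^2/(2v+4a\beta))$. Apply it with $v=4^i\beta^2$ and $a=L\sqrt v/2$, and take a union bound over $J$ and $0\le i=O(\ln n)$. The last statement follows from $\mathbb E_tZ_t^2\le\beta\,\mathbb E_tZ_t$. ∎

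## 3 Finding rotations by random proposals

### 3.1 Strategy

We count the rotations in four steps.

1. Run the Minimal Differences Algorithm [8, 9] from $M_0$, revealing preferences only when they are needed.
2. Show that a suitable weight of its stack moves almost as a one-dimensional Markov process.
3. Use a martingale to count the rotations found in the first $n^{3/2}$ proposals.
4. Do the same from $M_z$, and show that almost every rotation is found by exactly one of the two runs.

### 3.2 The process

At step $t=1,2,\dots$ we draw, independently, a uniform woman $W_t$ and a uniform score $S_t\in[0,1]$. The current *proposer* $m$ proposes to $W_t$. Let $A_t$ be the set of women to whom he has proposed before. If $W_t\in A_t$, the proposal is *repeated* and nothing changes. Otherwise it is *fresh*: $W_t$ becomes the next woman on his list, and we set $Y_{mW_t}=S_t$.

Let $y_t(w)$ be the score that $w$ gives her partner just before step $t$, with $y_t(w)=1$ if she has none. Step $t$ is a *hit* on $W_t$ if $S_t<y_t(W_t)$. Only fresh hits change the matching, the proposer or the stack defined below.

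**Phase 1.** After a fresh hit, $W_t$ accepts the proposer. Her previous partner proposes next or, if she had none, a man who has not yet proposed does. This is the Gale–Shapley algorithm. It reaches $M_0$ at the first step $T_0$ by which every woman has been drawn.

**Phase 2.** We maintain a stable matching $M$ and a *stack* $(w_1,\dots,w_k)$ of distinct women. Initially the stack holds one fixed woman. The proposer is $M(w_k)$. A fresh hit is treated as follows.

- If $W_t$ is not on the stack, we *push* her onto it. She keeps her partner, and holds the new proposal as *pending*.
- If $W_t=w_j$, we eliminate the rotation $(M(w_j),w_j),\dots,(M(w_k),w_k)$ and pop $w_j,\dots,w_k$. Thus $w_j$ accepts the new proposal, and $w_{j+1},\dots,w_k$ accept their pending ones. If $j=1$, or if $w_j$ prefers her pending proposal to her new partner, we put her back on the stack. Otherwise she rejects her pending proposal.

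Two properties hold by induction. First, $y_t(w)$ is the least score of a fresh proposal received by $w$, apart from her pending proposal if she has one. Second, the pending proposals are exactly those from $M(w_i)$ to $w_{i+1}$ for $i<k$, and each is preferred to the recipient's partner. Together they give $s_M(M(w_i))=w_{i+1}$, so the cycles eliminated are indeed exposed rotations.

Put
$$T_1=\lfloor n^{3/2}\rfloor,\qquad T=\lfloor L^7n^{3/2}\rfloor.$$
We stop after $\max(T,T_0)$ steps. We then complete the men's lists uniformly, draw the remaining $Y_{mw}$ independently, and draw the $X_{mw}$ subject to the men's lists. A fresh proposal goes to a uniform untried woman and has a uniform score, so the resulting instance has the law of Section 2.2.

Let $P_t$ be the stack before step $t$, taken to be empty in Phase 1. We define the *weight* of a woman and the scaled weight of the stack by
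$$\xi_t(w)=\frac tn\,y_t(w),\qquad x_t=\frac1{\sqrt n}\sum_{w\in P_t}\xi_t(w).$$
Given the past, step $t$ is a hit on $w$ with probability exactly $\xi_t(w)/t$. If $\rho$ is eliminated at step $t$, let $\omega(\rho)=n^{-1/2}\sum_{w\in\rho}\xi_t(w)$. For an interval $J$ of steps, let $\lambda(J)=\sum_{t\in J}1/t$.

### 3.3 Estimates for the process

Put
$$t_*=\lceil\tfrac34n\ln n\rceil,\qquad\bar t=\max(t,t_*),\qquad\theta_t=\min(1,L^3n/t),\qquad\kappa_t=L^5\,\bar t/n.$$
Let $z_t(w)$ be the least $S_s$ with $s<t$ and $W_s=w$, or 1 if there is none. Then $z_t(w)\le y_t(w)$. Put $\zeta_t(w)=tz_t(w)/n$. We first record some facts that depend only on the independent draws.

**Proposition 3.1.** *Quite surely the following hold for all $t\le T+1$ and all women $w$.*

1. *$t_*\le T_0\le nL$.*
2. *At most $L\bar t/n$ steps $s<t$ have $W_s=w$. At most $L\bar t/n$ of them have $S_s$ in any one interval $[i/n,(i+1)/n]$.*
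3. *If $\theta_t<1$, at least $L^3/2$ steps $s<t$ have $W_s=w$ and $S_s\le\theta_t$.*
4. *If $t\ge t_*$, then $\sum_w\zeta_t(w)=n+\tilde O(\sqrt n)$ and $\sum_w\zeta_t(w)^2=2n+\tilde O(\sqrt n)$.*

*Proof.* Parts 2 and 3 are Chernoff bounds, and $T_0\le nL$ is a union bound.

For each $s$, the vector $((1-S_s)\mathbf 1[W_s=w])_w$ is non-negative with at most one non-zero entry, so it is negatively associated. By the closure properties in [3], so is $(z_t(w))_w$. Hence $\Pr(T_0\le t_*)\le(1-(1-1/n)^{t_*})^n\le\exp(-n^{1/4}/2)$.

For $v<t/n$ we have $\Pr(\zeta_t(w)>v)=(1-v/t)^{t-1}$. For $t\ge t_*$, the first two moments of $\zeta_t(w)$ are therefore $1+\tilde O(n^{-3/4})$ and $2+\tilde O(n^{-3/4})$, and q.s. $\zeta_t(w)\le L$. Hoeffding's inequality holds under negative association [3]. Applying it to $\min(\zeta_t(w),L)$ and its square gives part 4. ∎

Lemma 3.2 shows that repeated and pending proposals disturb these estimates only slightly.

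**Lemma 3.2.** *Quite surely the following hold for all $t\le T+1$.*

- *(a) $y_t(w)\le\theta_t$, and so $\xi_t(w)\le L^3$, for every woman $w$.*
- *(b) $x_t\le3L^{16}$.*
- *(c) No man makes more than $\kappa_t$ proposals, including repeats, before step $t$.*
- *(d) If $t>T_0$, then $\sum_w\xi_t(w)=n+\tilde O(\sqrt n)$ and $\sum_w\xi_t(w)^2=2n+\tilde O(\sqrt n)$.*

*Proof.* Let $\sigma$ be the first $t$ at which (c) fails, or $T+1$ if there is none. Then $|A_s|\le\kappa_s$ for $s<\sigma$. We prove (a), (b) and (c) in turn for $t\le\sigma$. This shows that (c) never fails.

(a) Call step $s$ *low* if $S_s\le\theta_s$, and fix $w$. At most $L\bar t/n$ men propose to $w$ before step $t$. Hence $w\in A_s$ for only $\tilde O((\bar t/n)^2)$ steps $s<\min(t,\sigma)$. Splitting the following sum at $s=n^{5/4}$ gives
$$\sum_{s<\sigma}\frac{\theta_s}n\,\mathbf 1[w\in A_s]=\tilde O(n^{-1/2})+\tilde O(n^{-1/4}).$$
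By Proposition 2.1, $w$ receives $O(L^2)$ low repeated proposals before $\sigma$. If $\theta_t<1$, the $L^3/2$ proposals in Proposition 3.1(3) are all low. One of them is therefore fresh and not pending, and so $y_t(w)\le\theta_t$.

(b) Let $B=L^{16}$, and suppose that $t\le\sigma$ is the first time with $x_t>3B$. Let $s$ be least such that $x_r\ge2B$ for all $r\in[s,t]$. Then $x_s\le2B+1$.

At a step $r\in[s,t)$, consider the longest initial segment of the stack with scaled weight at most $B$. A fresh hit on it would give $x_{r+1}<2B$, so none occurs. Such a hit has conditional probability at least $((B-1)\sqrt n-L^3\kappa_r)/r\ge\sqrt n/r$. Proposition 2.1 thus gives $\lambda([s,t))=O(L^2/\sqrt n)$.

It follows that $t/s=1+o(1)$. Step $r$ is a push with probability at most $L^3n/r$, so there are $O(L^5\sqrt n)$ pushes in $[s,t)$. Each adds at most $L^3/\sqrt n$ to the scaled weight. Hence $x_t\le(1+o(1))(2B+O(L^8))<3B$, a contradiction.

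(c) A *turn* is a maximal run of steps in one phase with the same proposer. Apart from at most two, each turn of a man $m$ begins just after a hit on his partner or on the woman holding his pending proposal. At step $s<\sigma$ this event has probability at most $2L^3/s$. So $m$ has $O(L^3\ln n)$ turns before $\sigma$.

A turn ends no later than the next fresh hit outside the stack. For $s<t\le\sigma$, step $s$ is such a hit with probability at least
$$\frac1n\Big(\sum_wz_{\bar s}(w)-\kappa_s\theta_s-\frac{x_sn^{3/2}}s\Big)\ge\frac n{3\bar s}\ge\frac n{3\bar t}.$$
Thus q.s. every $\lceil L\bar t/n\rceil$ consecutive steps before $t$ contain one. Man $m$ therefore makes $O(L^4\ln n)\,\bar t/n<\kappa_t$ proposals before step $t$.

(d) If $y_t(w)\ne z_t(w)$, then $w$ is on the stack or has received a low repeated proposal. The women on the stack have total weight $\tilde O(\sqrt n)$ by (b). There are $\tilde O(\sqrt n)$ low repeated proposals in all, since $\sum_{s\le T}\kappa_s\theta_s/n=\tilde O(\sqrt n)$. The claim now follows from (a) and Proposition 3.1(4). ∎

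We note some consequences, each of which holds q.s. by Proposition 2.1. Phase 1 has $\tilde O(1)$ repeated proposals, so
$$Q=T_0-\tilde O(1).\tag{2}$$
In Phase 2, the women of $P_t\cup A_t$ have total weight $\tilde O(\sqrt n)$. Hence
$$\sum_{w\notin P_t\cup A_t}\xi_t(w)=n+\tilde O(\sqrt n),\qquad\sum_{w\notin P_t\cup A_t}\xi_t(w)^2=2n+\tilde O(\sqrt n).\tag{3}$$
Step $t$ is therefore a push with probability $(n+\tilde O(\sqrt n))/t$, and an elimination with probability $\tilde O(\sqrt n/t)$. Every interval $J\subseteq(T_0,T]$ contains $n\lambda(J)+\tilde O(\sqrt n)$ pushes, and the total number $N$ of eliminations is $\tilde O(\sqrt n)$.

By (3), a pushed woman has mean weight close to 2. We use this to convert weights into lengths.

**Lemma 3.3.** *Quite surely:*

- *(a) $|P_t|=\tilde O(\sqrt n)$ for all $t\le T+1$;*
- *(b) $\sum_\rho\big||\rho|-\tfrac12\sqrt n\,\omega(\rho)\big|=\tilde O(n^{3/4})$, where the sum is over all rotations eliminated;*
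- *(c) the rotations eliminated in any interval $J\subseteq(T_0,T]$ have total length $n\lambda(J)+\tilde O(\sqrt n)$.*

*Proof.* Let $Z_t=\xi_t(W_t)-2$ if step $t$ is a push, and $Z_t=0$ otherwise. By (3), $\mathbb E_tZ_t=\tilde O(\sqrt n/t)$ and $\mathbb E_tZ_t^2=\tilde O(n/t)$. If $J\subseteq(T_0,T]$ contains $q\ge1$ pushes, then $n\lambda(J)=\tilde O(q)$ by Proposition 2.1, and $q=\tilde O(n)$. The same proposition gives
$$\sum_{t\in J}Z_t=\tilde O(q/\sqrt n+\sqrt q)=\tilde O(\sqrt q).\tag{4}$$

Each push creates an *entry* of the stack. There are also at most $N+1$ *special* entries: the initial one, and those created by putting a woman back. The value $y_t(w)$ is constant during the life of an entry. Its weight thus grows from its *initial weight* only through the factor $t$.

A *block* is a set of entries created by consecutive pushes. Take the pushes between successive eliminations as blocks, and split a block when an elimination pops only part of it. Each elimination splits at most one block. At any time there are then at most $2N+1$ blocks, and the stack and each rotation found so far are unions of blocks and special entries.

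Suppose the stack has $k$ entries. Their initial weights sum to $\tilde O(\sqrt n)$. By (4) and the Cauchy–Schwarz inequality, $2k=\tilde O(\sqrt n+\sqrt{(N+1)k}+N)$, which gives (a).

In the same way, the absolute differences between $2|\rho|$ and the initial weight of $\rho$ sum to $\tilde O(\sqrt{(N+1)n}+N)=\tilde O(n^{3/4})$. Step $t$ multiplies the weights on the stack by $1+1/t$, so all entries together gain $\sum_t\tilde O(\sqrt n/t)=\tilde O(\sqrt n)$ in weight. This gives (b).

Finally, the total length in (c) differs from the number of pushes in $J$ by at most $N+\max_t|P_t|$. ∎

The sets $A_t$ and $P_t$ can both have size about $\sqrt n$, so we must check that they rarely overlap much. Let $\varphi_t$ be the conditional probability that step $t$ is a repeated hit on the stack.

**Lemma 3.4.** *Quite surely $\sum_{T_0<t\le T}\varphi_t=\tilde O(1)$.*

*Proof.* We have $\varphi_t\le L^3|P_t\cap A_t|/t$. Cut Phase 2 into *rounds* after each fresh hit. The proposer and the stack are fixed during a round. By Lemma 3.2(c), a round starting at step $s$ has $\tilde O(s/n)$ steps. It therefore suffices to show that the maxima of $|P_t\cap A_t|$ over the rounds sum to $\tilde O(n)$.

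Within a round, the overlap grows only when $W_t\in P_t$. This has probability $\tilde O(n^{-1/2})$, so it happens $\tilde O(n)$ times in all. The first round and the $N$ rounds that follow eliminations each start with overlap $\tilde O(\sqrt n)$, and so contribute $\tilde O(n)$.

The other $\tilde O(n)$ rounds follow pushes. After a push at step $t$, the overlap is at most $1+Z_t$, where $Z_t$ counts the women of $P_t$ to whom the partner of $W_t$ has proposed. Put $Z_t=0$ at other steps. Each woman is pushed with probability at most $L^3/t$, and each woman of $P_t$ has had at most $Lt/n$ proposers. Hence
$$\mathbb E_tZ_t\le\frac{L^3}t\,|P_t|\,\frac{Lt}n=\tilde O(n^{-1/2}).$$
Since $Z_t\le|P_t|$, Proposition 2.1 gives $\sum_tZ_t=\tilde O(n)$. ∎

## 4 Counting the rotations found by the process

Informally, if step $t$ is given duration $\sqrt n/t$, then $x_t$ rises at speed 2, and at rate $x_t$ it jumps to a uniform point of $[0,x_t]$. Each jump is a rotation. In Lemma 4.1 we add a function of $x_t$ to the number of jumps, chosen so that the sum has constant drift.

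**Lemma 4.1.** *Quite surely, for all intervals $J\subseteq(T_0,T]$ and all $v\in[0,\infty]$, the number of rotations $\rho$ eliminated in $J$ with $\omega(\rho)\le v$ is*
$$\sqrt n\,\lambda(J)\int_0^ve^{-u^2/4}\,du+\tilde O(n^{1/4}).$$

*Proof.* By monotonicity it suffices to treat $v=\infty$ and the multiples of $1/n$ in $[0,n]$. Fix such a $v$, let $\psi$ be the indicator function of $[0,v]$, and define
$$g(x)=\tfrac12e^{x^2/4}\int_x^\infty\psi(u)e^{-u^2/4}\,du,\qquad h(x)=\int_0^xg(u)\,du.$$
Substituting $u=x+s$ shows that $0\le g(x)\le\min(1,1/x)$. Also $2g'(x)=xg(x)-\psi(x)$ for $x\ne v$. So $g$ and $h$ are 1-Lipschitz. Integrating the last equation, and using $\int_0^xug(u)\,du=\int_0^x(h(x)-h(u))\,du$, gives
$$2g(x)+\int_0^xF_x(u)\,du=2g(0),\qquad\text{where }F_x(u)=h(u)-h(x)+\psi(x-u).\tag{5}$$

For $t>T_0$ let
$$Z_t=h(x_{t+1})-h(x_t)+\mathbf 1[\text{step $t$ eliminates some $\rho$ with }\omega(\rho)\le v].$$
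Write $x=x_t$ and $P_t=(w_1,\dots,w_k)$, and put $u_j=n^{-1/2}\sum_{i\le j}\xi_t(w_i)$. Apart from a factor $1+1/t$, which changes $Z_t$ by $\tilde O(1/t)$, there are three possibilities.

- There is no fresh hit, and $x_{t+1}=x$.
- A woman $w$ is pushed, and $x_{t+1}=x+\xi_t(w)/\sqrt n$.
- There is a fresh hit on $w_j$. Then $x_{t+1}\in[u_{j-1},u_j]$ and $\omega(\rho)=x-u_{j-1}$.

Therefore
$$\begin{aligned}\mathbb E_tZ_t={}&\frac1t\sum_{w\notin P_t\cup A_t}\xi_t(w)\Big(\frac{g(x)\xi_t(w)}{\sqrt n}+\tilde O(1/n)\Big)\\&+\frac{\sqrt n}t\sum_{j:\,w_j\notin A_t}(u_j-u_{j-1})\big(F_x(u_{j-1})+\tilde O(n^{-1/2})\big)+\tilde O(1/t).\end{aligned}$$
By (3), the first term is $2g(x)\sqrt n/t+\tilde O(1/t)$. Restoring the indices with $w_j\in A_t$ changes the second term by $\tilde O(\varphi_t)$. Its main part then becomes a Riemann sum for $F_x$ on $[0,x]$ with mesh $\tilde O(n^{-1/2})$. The function $F_x$ is monotone, with total variation $\tilde O(1)$. By (5),
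$$\mathbb E_tZ_t=2g(0)\sqrt n/t+\tilde O(1/t+\varphi_t).$$
By Lemma 3.4, the error terms sum to $\tilde O(1)$.

We also have $|Z_t|=\tilde O(1)$ and $\mathbb E_tZ_t^2=\tilde O(\sqrt n/t)$. Proposition 2.1 gives $\sum_JZ_t=2g(0)\sqrt n\,\lambda(J)+\tilde O(n^{1/4})$. The terms involving $h$ telescope to $\tilde O(1)$, and $2g(0)=\int_0^ve^{-u^2/4}du$. ∎

We can now count by length.

**Theorem 4.2.** *Quite surely, for all intervals $J\subseteq(T_0,T]$ and all $x\in[0,\infty]$, the number of rotations of length at most $x\sqrt n$ eliminated in $J$ is*
$$\sqrt{\pi n}\,\lambda(J)\operatorname{erf}(x)+\tilde O(n^{3/8}).$$

*Proof.* By Lemma 3.3(b), all but $\tilde O(n^{3/8})$ rotations satisfy $\big||\rho|-\frac12\sqrt n\,\omega(\rho)\big|\le n^{3/8}$. Apply Lemma 4.1 with $v=\max(0,2x\pm2n^{-1/8})$, and note that $\int_0^{2x}e^{-u^2/4}du=\sqrt\pi\operatorname{erf}(x)$. ∎

## 5 The number of rotations

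### 5.1 Joining the two halves

Let $\mathcal R^+$ be the set of rotations eliminated by step $T_1$, and let $M^+$ be the matching then reached. The *mirror process*, in which the women propose, also generates a uniform instance. We may therefore couple the two processes so that they generate the same scores. Let $T_0'$, $\mathcal R^-$ and $M^-$ be the mirror versions of $T_0$, $\mathcal R^+$ and $M^+$. By (R3), we regard $\mathcal R^-$ as a subset of $\mathcal R$. The closed subset of $M^-$ is then $\mathcal R\setminus\mathcal R^-$.

For a matching $M$ put $a(M)=\sum_{(m,w)\in M}X_{mw}$ and $b(M)=\sum_{(m,w)\in M}Y_{mw}$. The next lemma is Pittel's product law [17] with scores in place of ranks. Its proof uses Knuth's formula [12] and a density bound from [16].

**Lemma 5.1.** *Quite surely every stable matching $M$ satisfies $|a(M)b(M)-n|\le4n^{3/4}$.*

*Proof.* Fix $M$, and condition on the scores $X_i,Y_i$ of its pairs. Let their sums be $a$ and $b$. Then $M$ is stable with probability
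$$\prod_{i\ne j}(1-X_iY_j)\le\exp(-ab+\sqrt{ab}),$$
since $\sum_iX_iY_i\le\min(a,b)\le\sqrt{ab}$.

The sums $a$ and $b$ are independent, lie in $[0,n]$, and have density at most $s^{n-1}/(n-1)!$ at $s$. Sum over the $n!$ matchings and substitute $q=ab$. The expected number of stable matchings violating the claim is at most
$$n\int\ln(n^2/q)\,e^{\sqrt q}\,\frac{q^{n-1}e^{-q}}{(n-1)!}\,dq,$$
where the integral is over $q\in(0,n^2]$ with $|q-n|>4n^{3/4}$. The range $q<1$ is negligible, and elsewhere the logarithm is at most $2\ln n$.

Let $\Gamma$ have the gamma density in this integral. Chernoff's bound gives $\Pr(|\Gamma-n|>4n^{3/4})\le e^{-(8-o(1))\sqrt n}$. Also $\mathbb Ee^{2\sqrt\Gamma}\le\mathbb Ee^{\sqrt n+\Gamma/\sqrt n}=O(e^{2\sqrt n})$. By the Cauchy–Schwarz inequality, the expected number is at most $e^{-(3-o(1))\sqrt n}$. ∎

Let $\mathcal D$ be the set of rotations that lie in both or neither of $\mathcal R^+$ and $\mathcal R^-$. We show that $\mathcal D$ is small by applying Lemma 5.1 to the meet and join of $M^+$ and $M^-$.

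**Lemma 5.2.** *Quite surely $\sum_{\rho\in\mathcal D}|\rho|=\tilde O(n^{15/16})$ and $|\mathcal D|=\tilde O(n^{15/32})$.*

*Proof.* Lemma 3.2(d) shows that $b(M^+)$ and $a(M^-)$ are $\sqrt n+\tilde O(1)$. By Lemma 5.1, $a(M^+)$ and $b(M^-)$ are $\sqrt n+O(n^{1/4})$.

Let $M_\wedge$ and $M_\vee$ be the stable matchings given by the intersection and union of the closed sets $\mathcal R^+$ and $\mathcal R\setminus\mathcal R^-$. They differ by exactly the rotations in $\mathcal D$. Both $a$ and $b$ change additively over rotations, so
$$(a+b)(M_\wedge)+(a+b)(M_\vee)=(a+b)(M^+)+(a+b)(M^-)=4\sqrt n+O(n^{1/4}).$$
By Lemma 5.1, every stable matching has $a+b=2\sqrt n+O(n^{1/4})+(\sqrt a-\sqrt b)^2$. Hence $\sqrt a-\sqrt b=O(n^{1/8})$ for both $M_\wedge$ and $M_\vee$, and both have $b=\sqrt n+O(n^{3/8})$. Thus
$$b(M_\wedge)-b(M_\vee)=O(n^{3/8}).\tag{6}$$
We split $\mathcal D$ into the set $\mathcal D_1$ of rotations that the men's process eliminates by step $T$, and the remainder $\mathcal D_2$.

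*The set $\mathcal D_1$.* Each woman in each rotation of $\mathcal D_1$ lowers her score. By (6), these improvements sum to $O(n^{3/8})$. Except for $\tilde O(\sqrt n)$ special entries, each improvement equals $y_t(W_t)-S_t$ for a different hit $t$.

At any step, the event $0<y_t(W_t)-S_t\le n^{-9/16}$ has probability at most $n^{-9/16}$. So $\tilde O(n^{15/16})$ improvements are this small, and by (6) only $O(n^{15/16})$ are larger. The total length of $\mathcal D_1$ is therefore $\tilde O(n^{15/16})$. It follows that $\tilde O(n^{15/32})$ of its rotations are longer than $n^{15/32}$. By Theorem 4.2 with $x=n^{-1/32}$, the same bound holds for the others.

*The set $\mathcal D_2$.* A rotation $\rho\in\mathcal D_2$ is not in $\mathcal R^+$, and hence not in $\mathcal R^-$. Let $(m,w)$ be a pair that it removes or creates. By (R2), $w$ likes $m$ at least as much as her partner after step $T$, and $m$ likes $w$ at least as much as $M^-(m)$. Lemma 3.2(a), applied to both processes, gives
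$$Y_{mw}\le\theta_{T+1},\qquad X_{mw}\le\theta_{T_1+1}.$$
The pairs satisfying these inequalities form a random bipartite graph with independent edges, each present with probability at most $1/(nL)$. The rotation $\rho$ is a cycle with $2|\rho|$ edges in this graph.

The expected number of cycles with $2k$ edges is at most $L^{-2k}$, so q.s. there is none with $k>L$. The probability of $\lceil L\rceil$ edge-disjoint cycles is at most $(\sum_{k\ge2}L^{-2k})^L$. By (R2), each edge belongs to at most two rotations, so each cycle from $\mathcal D_2$ shares edges with at most $2L$ others. Hence q.s. $|\mathcal D_2|=O(L^2)$, and its total length is $O(L^3)$. ∎

We now obtain our main theorem.

**Theorem 5.3.** *In a uniformly random instance of SM with complete lists, let $\Lambda=\ln(n^3/(QQ'))$. Quite surely, for all $x\in[0,\infty]$,*
$$\big|\{\rho\in\mathcal R:|\rho|\le x\sqrt n\}\big|=\sqrt{\pi n}\,\Lambda\operatorname{erf}(x)+O(n^{0.47}).$$
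*In particular $|\mathcal R|=\sqrt{\pi n}\,\Lambda+O(n^{0.47})$. Also, quite surely, $\sum_{\rho\in\mathcal R}|\rho|=n\Lambda+O(n^{0.94})$.*

*Proof.* By (2) and its mirror version, $\lambda((T_0,T_1])+\lambda((T_0',T_1])=\Lambda+\tilde O(1/n)$. Apply Theorem 4.2 and Lemma 3.3(c) to $\mathcal R^+$ and to $\mathcal R^-$, and add the results. Only the rotations of $\mathcal D$ are not counted exactly once, and Lemma 5.2 bounds their contribution. ∎

### 5.2 The limit law

A standard Gumbel variable $G$ has $\Pr(G\le s)=\exp(-e^{-s})$. Erdős and Rényi [4] showed that the coupon collector's time satisfies $T_0/n-\ln n\to G$ in distribution. We need the joint limit for the two runs on the same instance.

**Lemma 5.4.** *The pair $(Q/n-\ln n,\ Q'/n-\ln n)$ converges in distribution to a pair of independent standard Gumbel variables.*

*Proof.* Call $(m,w)$ *old* if $m$ proposes to $w$ in Phase 1. Call it *early* if it is old and $\operatorname{rank}(w,m)\le L^7$. By Proposition 3.1, Lemma 3.2(c) and (1), q.s. every agent lies in $\tilde O(1)$ old pairs, and there are $\tilde O(1)$ early pairs in all. By symmetry, q.s. every woman has rank at most $L^7$ in $M_z$.

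Condition on Phase 1, on the men's lists, and on $\operatorname{rank}(w,m)$ for all old pairs. This fixes $Q$. The remaining positions in each woman's list are filled by the remaining men in uniform order, independently for different women.

We reveal these positions by running the woman-oriented Gale–Shapley algorithm with a new sequence of independent uniform men. If the next position of the proposer $w$ belongs to an old pair, she proposes to that man without drawing. Otherwise she draws until she obtains a man $m$ such that $(m,w)$ is not old and she has not yet proposed to $m$. Her unsuccessful draws are *wasted*. The algorithm stops when every man has received a proposal.

Let $T'$ be the coupon collector's time of the new sequence, which is independent of $Q$. We show that w.h.p. $Q'=T'+\tilde O(1)$. Together with (2), this proves the lemma.

As long as no woman has passed position $L^7$, a draw is wasted with probability $\tilde O(1/n)$. So w.h.p. there are $\tilde O(1)$ wasted draws, and each woman makes $\tilde O(1)$ draws. Only early pairs give proposals without a draw.

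Consider the first $\lfloor\frac12n\ln n\rfloor$ terms of the sequence. Let $C_1$ be the set of men who do not appear among them, and $C_2$ the set who appear only in wasted draws. W.h.p. $|C_1|=\tilde O(\sqrt n)$ and $|C_2|=\tilde O(1)$. The following also hold w.h.p.

- No man of $C_1$ lies in an early pair. Indeed, the early pairs are independent of the sequence, and a given man is in $C_1$ with probability $O(n^{-1/2})$.
- No later draw by a woman $w$ gives a man $m\in C_1\cup C_2$ with $(m,w)$ old. There are $\tilde O(\sqrt n)$ such pairs, and each has $\tilde O(1)$ chances of probability $1/n$.
- Every man of $C_2$ appears again before draw $t_*$, and $t_*\le T'$.

On these events, the last new man in the sequence receives no proposal before draw $T'$, and every man has received one after it. The algorithm therefore makes exactly $T'$ draws, and $Q'=T'+\tilde O(1)$. ∎

**Theorem 5.5.** *In a uniformly random instance of SM with complete lists,*
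$$\ln n\,\Big(\frac{|\mathcal R|}{\sqrt{\pi n}}-\ln n+2\ln\ln n\Big)\longrightarrow-(G_1+G_2)$$
*in distribution, where $G_1$ and $G_2$ are independent standard Gumbel variables. Moreover, with $H_n=\sum_{i=1}^n1/i$,*
$$\mathbb E|\mathcal R|=\sqrt{\pi n}\,\Big(\ln\frac n{H_n^2}+O\Big(\frac1{\ln^2n}\Big)\Big).$$

*Proof.* We have $\Lambda=\ln n-\ln(Q/n)-\ln(Q'/n)$. The first statement follows from Theorem 5.3 and Lemma 5.4 by expanding the last two logarithms about $\ln n$.

For the second, $|\mathcal R|\le n^2$ always, so the exceptional events are negligible in expectation. Theorem 5.3 and (2) give
$$\mathbb E|\mathcal R|=\sqrt{\pi n}\,\big(\ln n-2\,\mathbb E\ln(T_0/n)\big)+O(n^{0.47}).$$
The variable $T_0/n$ has mean $H_n$ and variance at most $\pi^2/6$. It is always at least 1 and is q.s. at least $H_n/2$. A second-order expansion gives $\mathbb E\ln(T_0/n)=\ln H_n+O(H_n^{-2})$. ∎

## 6 Space requirements of the network

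### 6.1 Non-zero entries of rotation profiles

Near $M_0$ the men have small ranks, so their contributions to a profile fall on few entries. The women have large ranks, and we show that these rarely coincide. For a constant $C$, put
$$T_2=\lfloor n^{3/2}/L^C\rfloor,\qquad J_C=(nL^4,T_2].$$

**Lemma 6.1.** *If $C$ is sufficiently large, then w.h.p. the rotations eliminated in $J_C$ satisfy $\sum_\rho\big|\nu(\rho)-2|\rho|\big|\le n/L$.*

*Proof.* In this proof the powers hidden by $\tilde O$ do not depend on $C$. The women of a rotation $\rho$ have $2|\rho|$ old and new ranks. Let $\chi(\rho)$ be the number of equal pairs among them. If $\rho$ is eliminated in $J_C$, its men have old and new ranks at most $\kappa_{T_2+1}$. A larger rank that occurs exactly once among the women gives a non-zero entry. Hence
$$\big|\nu(\rho)-2|\rho|\big|\le2\chi(\rho)+\kappa_{T_2+1}.$$
The last term sums to $\tilde O(n)/L^C$. It remains to bound $\sum_\rho\chi(\rho)$.

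Call two scores $v,v'$ *close* if $|\sqrt{1+nv}-\sqrt{1+nv'}|\le L$. When (1) holds, equal ranks come from close scores. They also belong to different women, since each woman's rank strictly improves.

Condition on the first $T$ steps. The rank for a revealed score $v$ is then a constant plus a $\mathrm{Bin}(n',v)$ variable with $n'\ge n/2$, and these ranks are independent for different women. For a rotation eliminated in $J_C$ we have $v\le1/L$. So this rank equals a given rank of another woman with probability $O((1+nv)^{-1/2})$.

We now count close pairs with this weighting. The *stack scores* at step $t$ are the values $y_t(w)$ for $w\in P_t$ and the scores of the pending proposals. There are $\tilde O(\sqrt n)$ of them. Apart from the initial one, a score becomes a stack score or closes a rotation only as the value $y_t(W_t)$ or $S_t$ of a hit. So, for two scores of different women in one rotation, one arrives in this way while the other is a stack score.

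Define
$$Z_t=\mathbf 1[\text{step $t$ is a hit}]\sum_v\frac{\mathbf 1[S_t\text{ is close to }v]+\mathbf 1[y_t(W_t)\text{ is close to }v]}{\sqrt{1+nv}},$$
where $v$ runs over the stack scores. The conditional expectation of $\sum_\rho\chi(\rho)$, restricted to the event (1), is then $O(\sum_{T_0<t\le T_2}Z_t)$.

The scores close to $v$ lie in an interval of length $\eta=\tilde O(\sqrt{1+nv}/n)$, and we may take $\eta\ge1/n$. The score $S_t$ falls in it with probability at most $\eta$. By Proposition 3.1(2), $\tilde O(t\eta)$ women have $y_t(w)$ in it, and each is hit with probability at most $L^3/t$. Each stack score therefore contributes $\tilde O(1/n)$ to $\mathbb E_tZ_t$.

Thus $\mathbb E_tZ_t=\tilde O(n^{-1/2})$, while $Z_t=\tilde O(\sqrt n)$. By Proposition 2.1, q.s. $\sum_{T_0<t\le T_2}Z_t=\tilde O(n)/L^C$. Markov's inequality completes the proof when $C$ is large. ∎

### 6.2 Exponential and vector-based weights

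We count bits as in [2, Section 7.1]. Let $d$ be the largest index at which some rotation profile is non-zero. The exponential weight of a rotation with profile $\langle p_1,\dots,p_n\rangle$ is $e(\rho)=\sum_ip_id^{\,d-i}$. It costs $32+\lceil\log_2|e(\rho)|\rceil$ bits, or 33 bits if it is zero. Let $B_e$ be the total over all rotations. The compressed vector-based weights cost
$$B_v=64+\sum_{\rho\in\mathcal R}\Big(32+\nu(\rho)\big(\lceil\log_2n\rceil+\lceil\log_22n\rceil+1\big)\Big)$$
bits. Both counts concern capacities only, not flows.

Put $\varepsilon_n=\ln\ln n/\ln n$. We first show that $d$ is close to $n$. The underlying fact, that some woman has rank $(1-o(1))n$ in $M_0$, is in [17].

**Proposition 6.2.** *With high probability $d\ge(1-4\varepsilon_n)n$.*

*Proof.* W.h.p. $T_0<t:=\lceil n(\ln n+\ln\ln n)\rceil$. Each woman has $z_t(w)>1-3\varepsilon_n$ with probability at least $(1-o(1))L/n$. By negative association, w.h.p. some woman does. By (1), the largest rank $r$ of a woman in $M_0$ is then at least $(1-4\varepsilon_n)n$.

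By Lemma 3.2(a) and (1), a woman of rank $r$ belongs to a rotation of $\mathcal R^+$. In the first such rotation she leaves rank $r$. No woman moves to rank $r$, and the men's ranks are $\tilde O(\sqrt n)$. So entry $r$ of its profile is negative, and $d\ge r$. ∎

**Theorem 6.3.** *In a uniformly random instance of SM with complete lists, with high probability*
$$\sum_{\rho\in\mathcal R}\nu(\rho)=(2+O(\varepsilon_n))\,n\ln n,$$
$$B_v=(4+O(\varepsilon_n))\,n\ln n\log_2n,\qquad B_e=(\sqrt\pi+O(\varepsilon_n))\,n^{3/2}\ln n\log_2n.$$
*In particular, $B_e/B_v=(1+O(\varepsilon_n))\sqrt{\pi n}/4$.*

*Proof.* Fix $C$ as in Lemma 6.1. The steps of $(T_0,T_1]$ outside $J_C$ form two intervals with $\lambda=O(\ln\ln n)$. By Theorem 4.2 and Lemma 3.3(c), they yield $O(\sqrt n\ln\ln n)$ rotations, of total length $O(n\ln\ln n)$. The same holds for the mirror process.

Call a rotation *typical* if one of the two processes eliminates it in $J_C$. By Lemma 5.2, the two bounds just given also cover all rotations that are not typical. Lemma 6.1, its mirror version and $\nu(\rho)\le4|\rho|$ now give
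$$\sum_\rho\nu(\rho)=2\sum_\rho|\rho|+O(n\ln\ln n).$$
Since $\Lambda=\ln n-O(\ln\ln n)$, Theorem 5.3 gives the first formula and the formula for $B_v$.

Every rotation has $|e(\rho)|\le4n^n$, so it costs at most $n\log_2n+O(1)$ bits. This gives the upper bound on $B_e$.

For the lower bound, the typical rotations with zero profile have total length at most $n/L$, by Lemma 6.1. So $O(\sqrt n)$ of them are longer than $\sqrt n/\ln n$. By Theorem 5.3, only $O(\sqrt n)$ rotations are not that long. Hence all but an $O(\varepsilon_n)$ fraction of the rotations are typical and have non-zero profile.

Let $\rho$ be such a rotation, and let $i$ be the first index with $p_i\ne0$. By Lemma 3.2 and (1), all its ranks are at most $2n/L$, so $i\le2n/L$. By Lemma 3.3(a) and Proposition 6.2, $\sum_j|p_j|\le4|\rho|\le d/2$. Therefore $|e(\rho)|\ge\frac12d^{\,d-i}$, and $\rho$ costs at least $(1-O(\varepsilon_n))\,n\log_2n$ bits. ∎

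## 7 Comparison with experiments

We ran no new experiments. Table 1 compares the main term of Theorem 5.5 with the sample means in [2, Table 1]. The formula has no fitted parameter, and at these sizes it is within about 5% of the data.

| $n$ | Mean number of rotations in [2] | $\sqrt{\pi n}\,\ln(n/H_n^2)$ |
|---:|---:|---:|
| 100 | 22.4 | 23.3 |
| 200 | 41.9 | 44.0 |
| 500 | 90.7 | 94.4 |
| 1000 | 157.6 | 161.5 |

*Table 1: Observed and predicted numbers of rotations.*

Theorem 6.3 is less accurate at practical sizes, since $\varepsilon_n$ is still about $0.25$ at $n=5000$. The ratio of the mean bit counts in [2] is 9.1 at $n=1000$, and 21.5 at $n=5000$, where only three instances were used. The corresponding values of $\sqrt{\pi n}/4$ are 14.0 and 31.3. The observed ratio grows by a factor of 2.35 between these sizes, compared with the predicted $\sqrt5\approx2.24$.

## 8 Conclusions and future work

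For complete uniform preferences, we have found the number of rotations, its limit law and the distribution of rotation lengths. We have also shown that compressed vector-based capacities save a factor asymptotic to $\sqrt{\pi n}/4$ over exponential ones. The exponent $0.47$ in Theorem 5.3 comes from joining the two halves, and we do not expect it to be sharp.

Our length distribution suggests that there are about $2\ln n$ rotations of each fixed length $k\ge2$, but our error terms are too large to prove this. We have counted the elements of the rotation poset without describing its order, so it is natural to ask for sharp asymptotics of its height and width. It would also be useful to know whether a maximum vector-based flow in a random instance can be stored as compactly as the capacities.
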